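# Weighted linear complementarity problems over symmetric cones are exactly unweighted problems of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the weight can be removed, without approximation, from a weighted linear complementarity problem over any symmetric cone. For a Euclidean Jordan algebra of dimension $n$ and rank $r$, and any weight in its cone, we construct an ordinary linear complementarity problem over a symmetric cone of rank $O(n\log 2r)$. A linear map carries its solution set onto that of the weighted problem. The construction preserves monotonicity and the Cartesian $P_*(\kappa)$ property, with the same $\kappa$. It rests on a matrix square root iteration that terminates exactly after logarithmically many steps. As a consequence, solvability of monotone weighted problems with rational data is polynomially equivalent to semidefinite feasibility. For solvable Cartesian $P_*(\kappa)$ problems with a known bound on a solution, we also obtain a full Nesterov-Todd step method whose iteration bound involves no condition number of the weight.

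**Keywords:** weighted linear complementarity problem, Euclidean Jordan algebra, semidefinite representation, interior-point method, polynomial complexity

**AMS Subject classification:** 90C33, 90C22, 90C51

## 1. Introduction

In Potra's weighted linear complementarity problem (WLCP) [17], two elements $x,s$ of a cone must satisfy linear equations together with $x\circ s=w$, where the weight $w$ also lies in the cone. The case $w=0$ is the linear complementarity problem (LCP). Over the nonnegative orthant, the model covers Fisher markets and Anstreicher's weighted centering problem [1]. Potra [17, 18] gave interior-point methods (IPMs) for monotone and sufficient problems, and Asadi et al. [2] gave a full-Newton step method.

Over other symmetric cones, existence and uniqueness were studied by Monteiro and Pang [14], Yoshise [22], and Chi, Gowda and Tao [3]. Kheirfam and Aniversario [11] proposed a full Nesterov-Todd (NT) step method. The difficulty is that a general weight forces $x$ and $s$ not to commute. The equation $x\circ s=w$ is then not invariant under NT scaling, and the argument of [11] needs such an invariance (see Remark 1). The map $x\mapsto s=L(x)^{-1}w$ is not the gradient field of a weighted barrier either, since its derivative $-L(x)^{-1}L(s)$ is symmetric only at operator commuting pairs.

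Convex formulations are available when the weight is scalar on each simple factor. They use the constraints $x_is_i\ge w_i$ of Nesterov's parabolic target space [15], or the hyperbolic coupling $x\succeq\mu s^{-1}$ of E.-Nagy, Nesterov and Rigó [4]. Nesterov and Nemirovskii [16, Sect. 7.4] and Juditsky and Nemirovski [10] showed that a monotone variational inequality becomes a conic program once its operator has a suitable conic representation. We know of no published finite representation for a general weight, even on the semidefinite cone.

These results raise a basic question: is a WLCP over a symmetric cone more general than an LCP over a symmetric cone? We prove that, up to a polynomial increase in size, it is not. Let the algebra have dimension $n$ and rank $r$.

- Every WLCP is exactly equivalent to an LCP of rank $O(n\log 2r)$ and dimension $O(n^2\log 2r)$ (Theorems 1 and 2). Singular weights and the exceptional algebra are included, and no feasibility assumption is made. Monotonicity and the Cartesian $P_*(\kappa)$ property are preserved.
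- The solution set of a monotone WLCP is a projection of the feasible set of a semidefinite program of polynomial size. For rational data, this program can be written down in polynomial time (Theorem 3).
- Suppose a Cartesian $P_*(\kappa)$ WLCP has a solution with $\operatorname{tr}(x+s)\le\beta$, where $\beta$ and $\kappa$ are known, and let $0<\varepsilon\le\beta$. Then $O\big((1+\kappa)^2n\log(2r)\log(2(1+\kappa)n\beta/\varepsilon)\big)$ full-NT steps give a pair in the cone with $x\circ s=w$, within distance $\varepsilon$ of the linear constraints (Theorem 4).

The proof first turns an arbitrary weight into a rank-one matrix weight, using a Jordan version of the Gelfand-Naimark-Segal construction. Its main step then replaces a matrix pair by another pair with the same weight and an invariant subspace of half the dimension. We also use Minty's parametrization [13] and Fitzpatrick's idea of describing a monotone graph by equality in a convex inequality [8]. Logarithmically long chains of block matrix inequalities appear, for a different purpose, in Fawzi and Saunderson [6].

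Sect. 2 defines the lifted problem, and Sect. 3 proves that it is exact. Sect. 4 gives the semidefinite formulation. Sect. 5 contains the algorithm and its iteration bound, and Sect. 6 concludes.

## 2. WLCP and its lifting

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra (EJA) of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm, and we write $x\succeq0$ for $x\in\mathcal K$. Put $L(x)u=x\circ u$ and
$$P(u,v)=L(u)L(v)+L(v)L(u)-L(u\circ v),\qquad P(u)=P(u,u).$$
The following facts are standard [5].

- These operators are self-adjoint, $P(u,v)e=u\circ v$, and $P(u)\mathcal K\subseteq\mathcal K$.
- An element $x$ lies in $\mathcal K$ if and only if $L(x)$ is positive semidefinite.
- For $x,s\in\mathcal K$, the equations $x\circ s=0$ and $\langle x,s\rangle=0$ are equivalent.
- If $x=\sum_i\lambda_ic_i$ is a spectral decomposition, then $L(x)$ commutes with each $L(c_i)$, and
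$$\sum_{i,j}P(c_i,c_j)=I,\qquad P(c_i,c_j)L(x)=\tfrac12(\lambda_i+\lambda_j)P(c_i,c_j).\tag{2.1}$$

We denote the EJAs of real symmetric and complex Hermitian matrices by $\mathbb S^N$ and $\mathbb H^N$. Their product is $X\circ S=(XS+SX)/2$.

Given $w\in\mathcal K$, $q\in\mathcal J$ and linear transformations $A,B$ of $\mathcal J$, let
$$\Gamma_w=\{(x,s)\in\mathcal K^2:x\circ s=w\},\qquad \mathcal M=\{(x,s):Ax+Bs=q\}.$$
The WLCP asks for a point of $\Gamma_w\cap\mathcal M$. Write $u_j$ for the component of $u$ in the $j$th simple factor of $\mathcal J$. The pair $(A,B)$ has the *Cartesian $P_*(\kappa)$ property*, where $\kappa\ge0$ (cf. [12]), if
$$Au+Bv=0\ \Longrightarrow\ \langle u,v\rangle+4\kappa\sum_j\max\{0,\langle u_j,v_j\rangle\}\ge0.\tag{2.2}$$
It is *monotone* if this holds with $\kappa=0$.

**Remark 1.** The NT-scaled vector $v$ of [11], with path parameter $t$, is treated there as satisfying $tv^2=x\circ s$. For symmetric matrices, $tv^2$ is similar to $XS$, while
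$$\operatorname{tr}\big((XS)^2\big)=\|X\circ S\|^2-\tfrac14\|XS-SX\|^2 .$$
So that identity requires $X$ and $S$ to commute. They cannot commute at a solution if, for example, the linear equations fix $X$ at a matrix that does not commute with $w$. We use no result of [11], and we apply NT scaling only after the weight has been removed.

**Lemma 1.** *For each $h\in\mathcal J$, exactly one pair $(x,s)\in\Gamma_w$ satisfies $x-s=h$, namely*
$$\gamma(h)=\tfrac12\Big(\sqrt{h^2+4w}+h,\ \sqrt{h^2+4w}-h\Big).$$

*Proof.* The identity $(x+s)^2=(x-s)^2+4\,x\circ s$ gives uniqueness. It also shows that $(x,s)=\gamma(h)$ satisfies $x\circ s=w$, and hence $x+s=\sqrt{x^2+s^2+2w}$. By [3, Proposition 1(iv)], this last equation is equivalent to $(x,s)\in\Gamma_w$. □

Assume for the construction that $w\ne0$. The form $\langle w,u\circ v\rangle$ is positive semidefinite, of some rank $N\le n$. Choose a linear surjection $u\mapsto[u]$ from $\mathcal J$ onto $\mathbb R^N$ with $[u]^T[v]=\langle w,u\circ v\rangle$. Put $b=[e]$, so that $\|b\|^2=\operatorname{tr}w$.

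**Lemma 2.** *The formula $[u]^T\Lambda(x)[v]=\langle w,P(u,v)x\rangle$ defines a linear map $\Lambda:\mathcal J\to\mathbb S^N$ with $\Lambda(e)=I$ and $\Lambda(\mathcal K)\subseteq\mathbb S^N_+$. Its adjoint preserves traces, maps $\mathbb S^N_+$ into $\mathcal K$, and satisfies*
$$\Lambda^*\big([u][v]^T+[v][u]^T\big)=2P(u,v)w.\tag{2.3}$$

*Proof.* For $x\in\mathcal K$ we have
$$0\le\langle w,P(u)x\rangle\le\lambda_{\max}(x)\,\|[u]\|^2 .$$
Thus the form $\langle w,P(u,v)x\rangle$ is positive semidefinite. By the Cauchy-Schwarz inequality, it vanishes whenever $[u]=0$. Since $\mathcal K$ spans $\mathcal J$, the map $\Lambda$ is well defined. It is clearly positive and unital, and the remaining statements follow by taking adjoints. □

Let $m=\lceil\log_2r\rceil$ and
$$\widehat{\mathcal J}=\mathcal J\times(\mathbb S^{2N})^{m+1}\times(\mathbb H^N)^m,$$
with cone $\widehat{\mathcal K}$ and dimension $\hat n$. We write its elements as $y=(x,M_0,\dots,M_m,H_0,\dots,H_{m-1})$, where
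$$M_k=\begin{pmatrix}X_k&Z_k\\Z_k^T&S_k\end{pmatrix},\qquad R_k=\frac{Z_k+Z_k^T}2,\qquad T_k=\frac{Z_k-Z_k^T}2,\qquad D_k=\operatorname{Re}H_k .$$
Call $y$ a *chain* if it satisfies the linear equations
$$X_0=\Lambda(x),\qquad H_k=D_k+\mathrm iT_k,\quad X_{k+1}=R_k+D_k,\quad S_{k+1}=R_k-D_k\quad(0\le k<m).\tag{2.4}$$
Let $\mathcal P$ be the affine space of chains with $Z_m=bb^T/\|b\|$. Its direction space $\mathcal L$ consists of the chains with $Z_m=0$. Put $\pi y=x$ and $\sigma y=\Lambda^*(S_0)$.

Define $\mathcal G\subseteq\widehat{\mathcal J}^2$ as the affine space of pairs $(y,z)$ such that $y\in\mathcal P$ and, for some $s\in\mathcal J$,
$$\langle z,y'\rangle=\langle s,\pi y'\rangle+\tfrac12\langle\pi y,\sigma y'\rangle-\tfrac12\langle\sigma y,\pi y'\rangle\qquad\text{for all }y'\in\mathcal L.\tag{2.5}$$
Test (2.5) with the chains $y'$ whose only nonzero entries are $x'$ and $X_0'=\Lambda(x')$. This shows that $s$ is unique, and that $(\pi y,s)$ equals
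$$\Pi(y,z):=\Big(\pi y,\ \ \pi z+\Lambda^*\big(X_0(z)+\tfrac12S_0(y)\big)\Big).\tag{2.6}$$
Here $X_0(z)$ and $S_0(y)$ are the corresponding blocks of $z$ and $y$. Formula (2.6) defines a linear map $\Pi$ on all of $\widehat{\mathcal J}^2$.

The *lifted problem* is to find $y,z\in\widehat{\mathcal K}$ such that
$$(y,z)\in\mathcal G,\qquad \Pi(y,z)\in\mathcal M,\qquad y\circ z=0.\tag{2.7}$$

## 3. Analysis of the lifting

Call $(X,S)$ a *$d$-pair* if $X,S\in\mathbb S^N_+$, $X\circ S=bb^T$, and $b$ lies in a subspace of dimension at most $d$ that is invariant under both $X$ and $S$. The first lemma reduces every weight to the rank-one weight $bb^T$.

**Lemma 3.** *If $(x,s)\in\Gamma_w$, then there is an $S$ such that $(\Lambda(x),S)$ is an $r$-pair and $s-\Lambda^*(S)\in\mathcal K$.*

*Proof.* Write $x=\sum_i\lambda_ic_i$ and $\mathcal I=\{i:\lambda_i>0\}$. Since $L(x)$ and $L(c_i)$ commute, $P(c_i,v)x=\lambda_i\,c_i\circ v$ for every $v$. Hence
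$$\Lambda(x)[c_i]=\lambda_i[c_i].$$
If $i\notin\mathcal I$, then $\|[c_i]\|^2=\langle w,c_i\rangle=\langle s,x\circ c_i\rangle=0$. Therefore $b=\sum_{i\in\mathcal I}[c_i]$. Define
$$S=\sum_{i,j\in\mathcal I}\frac2{\lambda_i+\lambda_j}[c_i][c_j]^T .$$
This matrix is positive semidefinite, because $1/(\lambda_i+\lambda_j)=\int_0^\infty e^{-t\lambda_i}e^{-t\lambda_j}\,dt$. Moreover, $\Lambda(x)\circ S=bb^T$. The span of the vectors $[c_i]$ contains $b$ and is invariant under both matrices. So $(\Lambda(x),S)$ is an $r$-pair.

By (2.1),
$$P(c_i,c_j)w=\tfrac12(\lambda_i+\lambda_j)P(c_i,c_j)s .$$
Together with (2.3), this gives $\Lambda^*(S)=\sum_{i,j\in\mathcal I}P(c_i,c_j)s$. If exactly one of $i,j$ lies in $\mathcal I$, then $P(c_i,c_j)w=0$ by (2.3), and so $P(c_i,c_j)s=0$. Consequently
$$s-\Lambda^*(S)=P\Big(\sum_{i\notin\mathcal I}c_i\Big)s\in\mathcal K.\qquad\square$$

The next lemma is the reason why a finite, exact lifting exists.

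**Lemma 4.** *Let $(X,S)$ be a $d$-pair. There is a real matrix $Z$, with symmetric part $R$ and skew-symmetric part $T$, such that $D=(T^TT)^{1/2}$ satisfies*
$$\begin{pmatrix}X&Z\\Z^T&S\end{pmatrix}\succeq0,\qquad D+\mathrm iT\succeq0,$$
*and $(R+D,R-D)$ is a $\lceil d/2\rceil$-pair. If $d=1$, then $Z=bb^T/\|b\|$.*

*Proof.* Let $U$ be the smallest subspace that contains $b$ and is invariant under $X$ and $S$. Then $\dim U\le d$, and both matrices are block diagonal with respect to $U\oplus U^\perp$.

If $Xu=0$, then $(b^Tu)^2=u^T(X\circ S)u=0$, and so $XSu=2bb^Tu-SXu=0$. Thus $(\ker X)^\perp$ contains $b$ and is invariant under $X$ and $S$, so it contains $U$. The same holds for $(\ker S)^\perp$. Hence $X$ and $S$ are positive definite on $U$.

Put $Z=0$ on $U^\perp$, and on $U$ put
$$Z=X^{1/2}\big(X^{1/2}SX^{1/2}\big)^{1/2}X^{-1/2}.$$
On $U$, the matrix $Z$ has positive eigenvalues and satisfies $Z^2=XS$ and $Z^TX^{-1}Z=S$. The last identity gives the first matrix inequality, by a Schur complement. The second holds because $D$ is the absolute value of the Hermitian matrix $\mathrm iT$. If $d=1$, then $Z$ acts on $U=\mathbb Rb$ as the positive square root of $\|b\|^2$, which proves the last statement.

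Taking the symmetric part of $Z^2$ gives
$$R^2-D^2=R^2+T^2=bb^T.\tag{3.1}$$
We also have $Z^TR+RZ=bb^T+Z^TZ$. Since $Z$ has positive eigenvalues on $U$, this Lyapunov equation yields, on $U$,
$$R=\int_0^\infty e^{-tZ^T}\big(bb^T+Z^TZ\big)e^{-tZ}\,dt\succeq0 .$$
Therefore $R=(D^2+bb^T)^{1/2}\succeq D$, by operator monotonicity of the square root. So $R\pm D\succeq0$, and $(R+D)\circ(R-D)=bb^T$ by (3.1).

Finally, $T$ is real and skew-symmetric on $U$, so each nonzero eigenvalue of $D|_U$ has even multiplicity. Hence $D|_U$ has at most $\lceil d/2\rceil$ distinct eigenvalues, and
$$U_+=\operatorname{span}\{b,Db,D^2b,\dots\}$$
has dimension at most $\lceil d/2\rceil$. This subspace is invariant under $D$ and under $D^2+bb^T$. It is therefore invariant under the square root $R$, and under $R\pm D$. □

For example, take $b=(1,0)^T$ and
$$X=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad S=\frac13\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad Z=\frac1{\sqrt{15}}\begin{pmatrix}4&-1\\1&1\end{pmatrix}.$$
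One step produces the $1$-pair $\operatorname{diag}(5,2)/\sqrt{15}$, $\operatorname{diag}(3,0)/\sqrt{15}$.

For $y\in\widehat{\mathcal J}$, define
$$\Theta y=\big(0,\tfrac12M_0^\sharp,\dots,\tfrac12M_m^\sharp,\overline H_0,\dots,\overline H_{m-1}\big),\qquad M_k^\sharp=\begin{pmatrix}S_k&-Z_k^T\\-Z_k&X_k\end{pmatrix}.$$
We have $M_k^\sharp=\Omega M_k\Omega^T$ with $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Thus $\Theta\widehat{\mathcal K}\subseteq\widehat{\mathcal K}$.

**Lemma 5.** *Any two chains $y,y'$ satisfy*
$$\langle\Theta y,y'\rangle=\tfrac12\langle\pi y,\sigma y'\rangle+\tfrac12\langle\sigma y,\pi y'\rangle-\operatorname{tr}(Z_mZ_m').$$

*Proof.* Put $g_k=\frac12\langle X_k,S_k'\rangle+\frac12\langle S_k,X_k'\rangle$. For $0\le k\le m$,
$$\tfrac12\langle M_k^\sharp,M_k'\rangle=g_k-\operatorname{tr}(Z_kZ_k')=g_k-\operatorname{tr}(R_kR_k')-\operatorname{tr}(T_kT_k').$$
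For $k<m$, equations (2.4) give
$$\langle\overline H_k,H_k'\rangle=\operatorname{tr}(D_kD_k')+\operatorname{tr}(T_kT_k'),\qquad g_{k+1}=\operatorname{tr}(R_kR_k')-\operatorname{tr}(D_kD_k').$$
Hence $\frac12\langle M_k^\sharp,M_k'\rangle+\langle\overline H_k,H_k'\rangle=g_k-g_{k+1}$. The sum telescopes to $g_0-\operatorname{tr}(Z_mZ_m')$. It remains to substitute $X_0=\Lambda(\pi y)$ and $X_0'=\Lambda(\pi y')$. □

Call $y$ a *witness* for $(x,s)$ if
$$y\in\mathcal P\cap\widehat{\mathcal K},\qquad \pi y=x,\qquad s-\sigma y\in\mathcal K.\tag{3.2}$$

**Lemma 6.** *Every $(x,s)\in\Gamma_w$ has a witness. If $y$ is a witness for any pair $(x,s)$, then $z=(s-\sigma y,0,\dots,0)+\Theta y$ satisfies*
$$(y,z)\in\mathcal G\cap\widehat{\mathcal K}^2,\qquad \Pi(y,z)=(x,s),\qquad \langle y,z\rangle=\langle x,s\rangle-\operatorname{tr}w,$$
*and $\operatorname{tr}(y+z)\le3n(m+1)\operatorname{tr}(x+s)$.*

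*Proof.* Take $(X_0,S_0)$ from Lemma 3 and apply Lemma 4 at levels $0,\dots,m$. At level $k$ we have a $\lceil r/2^k\rceil$-pair. At level $m$ this is a $1$-pair, so $Z_m=bb^T/\|b\|$. The resulting chain is a witness.

Now let $y$ be any witness. Clearly $z\in\widehat{\mathcal K}$. Lemma 5 with $y'\in\mathcal L$ gives (2.5). With $y'=y$ it gives $\langle\Theta y,y\rangle=\langle x,\sigma y\rangle-\operatorname{tr}w$, and hence the formula for $\langle y,z\rangle$.

Let $t=n\operatorname{tr}(x+s)$. By Lemma 2,
$$\operatorname{tr}M_0\le N\operatorname{tr}x+\operatorname{tr}s\le t .$$
For $k<m$ we have $\operatorname{tr}M_{k+1}=2\operatorname{tr}Z_k\le\operatorname{tr}M_k$, and $\operatorname{tr}H_k\le\operatorname{tr}R_k\le t/2$. Therefore
$$\operatorname{tr}(y+z)\le t+\tfrac32(m+1)t+mt\le3(m+1)t.\qquad\square$$

For the rest of this section and in Sect. 5, we allow any $w\in\mathcal K$ and apply the construction to each simple factor separately. On a factor with zero weight nothing is changed: $\mathcal G$ is the whole space and $\Pi$ is the identity. The symbols $\widehat{\mathcal J},\mathcal G,\Pi$ then denote the products over all factors. Put
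$$\ell=1+\lceil\log_2r\rceil,\qquad \rho=3n\ell .$$

**Theorem 1.** *For every EJA $\mathcal J$ and every $w\in\mathcal K$, the algebra $\widehat{\mathcal J}$ has rank at most $\rho$ and dimension $\hat n\le4n^2\ell$. Writing $(x,s)=\Pi(y,z)$ and $(x',s')=\Pi(y',z')$, the following hold.*

*(a) $\dim\mathcal G=\hat n+n$ and $\Pi(\mathcal G)=\mathcal J^2$. If $y,z\in\widehat{\mathcal K}$, then $x,s\in\mathcal K$ and $\operatorname{tr}(x+s)\le\operatorname{tr}(y+z)$.*

*(b) If $(y,z),(y',z')\in\mathcal G$, then*
$$\langle y-y',z-z'\rangle=\langle x-x',s-s'\rangle .$$
*This identity also holds separately for each simple factor of $\mathcal J$ and its lifting.*

*(c) If $(y,z)\in\mathcal G\cap\widehat{\mathcal K}^2$, then $\|(x,s)-\gamma(x-s)\|^2\le2\langle y,z\rangle$.*

*(d) We have*
$$\Gamma_w=\Pi\big(\{(y,z)\in\mathcal G\cap\widehat{\mathcal K}^2:\ y\circ z=0\}\big).$$
*Each $(x,s)\in\Gamma_w$ has such a preimage with $\operatorname{tr}(y+z)\le\rho\operatorname{tr}(x+s)$.*

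*Proof.* All statements pass to products, and they are immediate for a zero weight. So consider one factor with $w\ne0$. The lifted rank is $r+2N(m+1)+Nm\le3n\ell$. The lifted dimension is $n+(m+1)N(2N+1)+mN^2\le4n^2\ell$.

(a) The map $\pi$ sends both $\mathcal P$ and $\mathcal L$ onto $\mathcal J$. For a given $(x,s)$, there are $\dim\mathcal L-n$ free parameters in $y$. Equation (2.5) then leaves $\hat n-\dim\mathcal L$ free parameters in $z$. So every fibre of $\Pi|_{\mathcal G}$ is nonempty and has dimension $\hat n-n$, which gives $\dim\mathcal G=\hat n+n$. The remaining claims follow from (2.6) and Lemma 2.

(b) Subtract the two instances of (2.5) and test with $y-y'\in\mathcal L$. The terms containing $\sigma$ cancel.

(c) Let $(x',s')=\gamma(x-s)$ and $\xi=x-x'=s-s'$. By Lemma 6, the pair $(x',s')$ has a preimage $(y',z')\in\mathcal G\cap\widehat{\mathcal K}^2$ with $\langle y',z'\rangle=0$. By (b),
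$$\|\xi\|^2=\langle y,z\rangle-\langle y,z'\rangle-\langle y',z\rangle\le\langle y,z\rangle .$$

(d) Lemma 6 gives one inclusion and the trace bound. Part (c) gives the other inclusion. □

**Theorem 2.** *For all $A,B,q$ and all $w\in\mathcal K$, the lifted problem (2.7) is a horizontal LCP*
$$\widehat Ay+\widehat Bz=\hat q,\qquad y\circ z=0,\qquad y,z\in\widehat{\mathcal K},\tag{3.3}$$
*with linear transformations $\widehat A,\widehat B$ of $\widehat{\mathcal J}$. The map $\Pi$ sends its solution set onto the solution set of the WLCP. If $(A,B)$ is monotone, or has the Cartesian $P_*(\kappa)$ property, then so does $(\widehat A,\widehat B)$, with the same $\kappa$.*

*Proof.* By Theorem 1(a), the space $\mathcal G$ is defined by $\hat n-n$ linear equations. The condition $\Pi(y,z)\in\mathcal M$ adds $n$ more. This gives (3.3), and Theorem 1(d) gives the statement about solution sets.

A null pair of $(\widehat A,\widehat B)$ is a difference of two points of $\mathcal G$, and $\Pi$ maps it to a null pair of $(A,B)$. By Theorem 1(b), it satisfies the inequality in (2.2) when its components are grouped according to the simple factors of $\mathcal J$. Splitting these groups into simple factors of $\widehat{\mathcal J}$ can only increase the sum of positive parts. □

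## 4. A semidefinite formulation

In this section the construction of Sect. 2 is applied once, to the whole algebra. Let $\mathcal C_w$ be the convex set of pairs $(x,s)$ that have a witness (3.2), and put $\mathcal C_0=\mathcal K^2$. By *rational data* we mean that $\mathcal J$ is given as a product of simple algebras in their standard coordinates, and that $A,B,q,w$ are rational in these coordinates.

**Theorem 3.** *Let $(A,B)$ be monotone and $w\in\mathcal K$. The solution set of the WLCP is*
$$\{(x,s)\in\mathcal M\cap\mathcal C_w:\ \langle x,s\rangle\le\operatorname{tr}w\}.\tag{4.1}$$
*It is a linear image of the feasible set of a system of linear matrix inequalities of total order $O(n\ell)$. For rational data, such a system with rational coefficients can be computed in polynomial time. Deciding solvability of monotone WLCPs with rational data is polynomial-time equivalent to deciding semidefinite feasibility.*

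*Proof.* For $w=0$, formula (4.1) is clear. Otherwise, Lemma 6 shows that $\Gamma_w\subseteq\mathcal C_w$. It also assigns to each $(x,s)\in\mathcal C_w$ a pair $(y,z)$ with
$$0\le\langle y,z\rangle=\langle x,s\rangle-\operatorname{tr}w .$$
If this number is zero, then $(x,s)\in\Gamma_w$ by Theorem 1(c), whose proof did not use simplicity. This proves (4.1).

Every condition in (3.2) is a linear equation or a linear matrix inequality. Indeed, membership in $\mathcal K$ means $L(\cdot)\succeq0$, and a Hermitian inequality is a real one of twice the order. If $\mathcal M\neq\emptyset$, parametrize it affinely by a vector $t$. By monotonicity,
$$\langle x,s\rangle-\operatorname{tr}w=t^TQt+f(t)$$
with $Q\succeq0$ and $f$ affine. The inequality in (4.1) becomes
$$\begin{pmatrix}Q&Qt\\t^TQ&-f(t)\end{pmatrix}\succeq0 .$$

Suppose the data are rational and $w\neq 0$. Rescale $s$, $w$ and $B$ so that $\operatorname{tr}w=1$, and hence $\|b\|=1$. Choose coordinate vectors $u_1,\dots,u_N$ such that $F=([u_1],\dots,[u_N])$ is invertible. The matrix $G=F^TF$ is rational, and so is $\tilde b=F^{-1}b=G^{-1}F^Tb$. Replace every $N\times N$ matrix variable $Y$ by $F\widetilde YF^T$. The matrix inequalities, and the equations (2.4) that link the levels, keep their form. The other relations become
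$$G\widetilde X_0G=\big(\langle w,P(u_i,u_j)x\rangle\big)_{i,j},\qquad \widetilde Z_m=\tilde b\tilde b^T,\qquad \sigma y=\sum_{i,j}(\widetilde S_0)_{ij}P(u_i,u_j)w .$$
All coefficients are now rational, and Gaussian elimination produces them in polynomial time. The same is true of $Q$ and $f$.

Conversely, an affine space $C+\mathcal V\subseteq\mathbb S^p$ meets $\mathbb S^p_+$ if and only if the monotone problem with $w=0$, $x\in C+\mathcal V$ and $s\in\mathcal V^\perp$ is solvable. One may take $s=0$. □

Ramana [19] showed that from any rational system of linear matrix inequalities one can construct, in polynomial time, another that is feasible exactly when the first is infeasible. This gives an exact theorem of the alternative, with no constraint qualification.

**Corollary 1.** *From a monotone WLCP with rational data one can construct, in polynomial time, a system of linear matrix inequalities that is feasible if and only if the WLCP has no solution.*

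For a primal-dual pair of linear conic programs we have $Q=0$. Hence their weighted center $x\circ s=w$, when it exists, is found by minimizing the ordinary duality gap over $\mathcal M\cap\mathcal C_w$. This is a linear semidefinite program.

## 5. Iteration bound

We now apply a full-NT step method to (3.3), following the infeasible path-following scheme of Roos [20] and Gu et al. [9]. Arithmetic is exact. Assume that $(A,B)$ has the Cartesian $P_*(\kappa)$ property, and that some solution satisfies $\operatorname{tr}(x^*+s^*)\le\beta$, where $\beta>0$. Put
$$\eta=1+4\kappa,\qquad \zeta=\rho\beta,\qquad \tau=\frac1{10\eta},\qquad \theta=\frac1{100\eta^2\rho}.$$
By Theorem 1(d), problem (3.3) has a solution $(y^*,z^*)$ with $\operatorname{tr}(y^*+z^*)\le\zeta$.

Let $e$ also denote the identity of $\widehat{\mathcal J}$, and put $g=\zeta(\widehat A+\widehat B)e-\hat q$. For $0<\nu\le1$ and $\mu=\nu\zeta^2$, the iterates will satisfy
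$$\widehat Ay+\widehat Bz=\hat q+\nu g,\qquad y,z\in\operatorname{int}\widehat{\mathcal K}.\tag{5.1}$$
Let $u$ be the NT scaling point, that is, the unique interior point with $y=P(u)z$ [7]. Define
$$v=\frac{P(u)^{-1/2}y}{\sqrt\mu}=\frac{P(u)^{1/2}z}{\sqrt\mu},\qquad d_y=\frac{P(u)^{-1/2}\Delta y}{\sqrt\mu},\qquad d_z=\frac{P(u)^{1/2}\Delta z}{\sqrt\mu}.$$
The proximity measure is $\delta=\|e-v^2\|$, and the search direction solves
$$\widehat A\Delta y+\widehat B\Delta z=-\theta\nu g,\qquad d_y+d_z=(1-\theta)v^{-1}-v.\tag{5.2}$$

> **Algorithm: Full-NT step IPM for the lifted WLCP**
>
> **Input:** $A,B,q,w$, the bounds $\kappa$ and $\beta$, and an accuracy $0<\varepsilon\le\beta$.
>
> Form (3.3), and set $y=z=\zeta e$ and $\nu=1$.
>
> **while** $8\rho\zeta\sqrt{\eta r\nu}>\varepsilon$ **do**
>
> &emsp;Solve (5.2), and set $(y,z):=(y+\Delta y,z+\Delta z)$ and $\nu:=(1-\theta)\nu$.
>
> **end while**
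>
> Compute $(x,s)=\Pi(y,z)$ and **return** $\gamma(x-s)$.

We need two consequences of (2.2), which apply to both $(A,B)$ and $(\widehat A,\widehat B)$. First, suppose that two pairs $(y,z),(\bar y,\bar z)$ in the cone differ by a null pair. In each simple factor, the inner product of the differences is at most $\langle y_j,z_j\rangle+\langle\bar y_j,\bar z_j\rangle$. Hence
$$\langle y,\bar z\rangle+\langle\bar y,z\rangle\le\eta\big(\langle y,z\rangle+\langle\bar y,\bar z\rangle\big).\tag{5.3}$$
Second, NT scaling preserves the inner product of a pair in each factor, up to the common multiplier $1/\mu$. So a scaled null pair $(f,f')$ satisfies $\langle f,f'\rangle\ge-\kappa\|f+f'\|^2$, and therefore
$$\|f\|^2+\|f'\|^2\le\eta\|f+f'\|^2.\tag{5.4}$$
In particular, the square system (5.2) has a unique solution.

Put $a_y=\nu(\zeta e-y^*)$ and $a_z=\nu(\zeta e-z^*)$. Then
$$0\preceq a_y,a_z\preceq\nu\zeta e,\qquad \widehat Aa_y+\widehat Ba_z=\nu g .$$

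**Lemma 7.** *If (5.1) holds and $\delta\le\tau$, then $\langle y,z\rangle\le2\mu\rho$ and $\operatorname{tr}(y+z)\le3\eta\rho\zeta$.*

*Proof.* The first bound follows from $\langle y,z\rangle=\mu\operatorname{tr}(v^2)$. The elements $\bar y=y^*+a_y$ and $\bar z=z^*+a_z$ satisfy (5.1), and both are $\succeq\nu\zeta e$. Moreover,
$$\langle\bar y,\bar z\rangle\le\nu(1-\nu)\zeta^2+\nu^2\zeta^2\rho\le\mu\rho .$$
Now (5.3) gives $\nu\zeta\operatorname{tr}(y+z)\le3\eta\mu\rho$. □

**Lemma 8.** *If (5.1) holds and $\delta\le\tau$, then both conditions hold again after one iteration.*

*Proof.* We have $\lambda_{\min}(v)\ge\sqrt{0.9}>0.94$. The elements
$$p_y=\frac{\theta P(u)^{-1/2}a_y}{\sqrt\mu},\qquad p_z=\frac{\theta P(u)^{1/2}a_z}{\sqrt\mu}$$
lie in $\widehat{\mathcal K}$. By Lemma 7,
$$0.94\,(\|p_y\|+\|p_z\|)\le\langle v,p_y+p_z\rangle=\frac\theta\mu\big(\langle z,a_y\rangle+\langle y,a_z\rangle\big)\le3\eta\rho\theta=0.3\tau .$$
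Since $d_y+d_z=v^{-1}\circ(e-v^2-\theta e)$, we also have
$$0.94\,\|d_y+d_z\|\le\tau+\theta\sqrt\rho\le1.1\tau .$$
Thus $(d_y+p_y,d_z+p_z)$ is a scaled null pair whose sum has norm at most $1.5\tau$. By (5.4),
$$\big(\|d_y\|^2+\|d_z\|^2\big)^{1/2}\le1.5\sqrt\eta\,\tau+0.32\tau\le2\sqrt\eta\,\tau\le0.2 .$$
So $v+d_y$ and $v+d_z$ are interior points, and (5.1) holds with $(1-\theta)\nu$ in place of $\nu$. Furthermore,
$$(v+d_y)\circ(v+d_z)=(1-\theta)e+d_y\circ d_z,\qquad \|d_y\circ d_z\|\le2\eta\tau^2=\tau/5 .$$

We use two facts about interior points $a,c,p$ [21, Proposition 21 and Lemma 30]. The spectrum of $P(a^{1/2})c$ is unchanged when $(a,c)$ is replaced by $(P(p)a,P(p)^{-1}c)$. Also, $\|P(a^{1/2})c-te\|\le\|a\circ c-te\|$ for $t>0$. The new proximity therefore satisfies
$$\delta^+=\Big\|e-\frac{P\big((v+d_y)^{1/2}\big)(v+d_z)}{1-\theta}\Big\|\le\frac{\|d_y\circ d_z\|}{1-\theta}\le\tau.\qquad\square$$

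**Theorem 4.** *Let $(A,B)$ have the Cartesian $P_*(\kappa)$ property and let $w\in\mathcal K$. Suppose the WLCP has a solution with $\operatorname{tr}(x^*+s^*)\le\beta$, and let $0<\varepsilon\le\beta$. Then the algorithm returns a point of $\Gamma_w$ at distance at most $\varepsilon$ from $\mathcal M$, after at most*
$$\Big\lceil200\,\eta^2\rho\,\log\frac{8\rho^2\beta\sqrt{\eta r}}{\varepsilon}\Big\rceil$$
*iterations.*

*Proof.* Initially $\delta=0$, so Lemma 8 applies to every iteration. The iteration count follows from $\nu\le\exp(-k\theta)$ after $k$ iterations.

At termination, let $(\tilde x,\tilde s)=\Pi(y-a_y,z-a_z)$. The pair $(y-a_y,z-a_z)$ satisfies the linear equations of (3.3). It therefore lies in $\mathcal G$, and $(\tilde x,\tilde s)\in\mathcal M$. Theorem 1(a) and Lemma 7 give
$$\|(x-s)-(\tilde x-\tilde s)\|\le2\nu\zeta\rho,\qquad \operatorname{tr}(\tilde x+\tilde s)\le3\eta\rho\zeta .$$
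Put $(x',s')=\gamma(\tilde x-\tilde s)$ and $\xi=\tilde x-x'=\tilde s-s'$. Take a complementary preimage $(y',z')$ of $(x',s')$ from Theorem 1(d). Then
$$\operatorname{tr}(y'+z')\le\rho\big(3\eta\rho\zeta+2\sqrt r\,\|\xi\|\big).$$
By Theorem 1(b) and $\rho\ge3$,
$$\begin{aligned}\|\xi\|^2&=\langle y-a_y-y',\,z-a_z-z'\rangle\le\langle y,z\rangle+\langle a_y+y',a_z+z'\rangle\\&\le3\mu\rho+\nu\zeta\operatorname{tr}(y'+z')\le4\eta\rho^2\zeta^2\nu+2\nu\zeta\rho\sqrt r\,\|\xi\|.\end{aligned}$$
Hence $\|\xi\|\le4\rho\zeta\sqrt{\eta r\nu}$.

By Theorem 1(b) and (d), the difference $(\Delta x,\Delta s)$ of any two points of $\Gamma_w$ satisfies $\langle\Delta x,\Delta s\rangle\le0$. So $\gamma$ is nonexpansive, and
$$\|\gamma(x-s)-(\tilde x,\tilde s)\|\le2\nu\zeta\rho+\sqrt2\,\|\xi\|\le8\rho\zeta\sqrt{\eta r\nu}\le\varepsilon.\qquad\square$$

The setting of [11], where a strictly feasible point is given, is a special case.

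**Corollary 2.** *Let $(A,B)$ have the Cartesian $P_*(\kappa)$ property. Suppose that all eigenvalues of some pair $(x^0,s^0)\in\mathcal M$ are at least $\lambda>0$. Then the WLCP is solvable for every $w\in\mathcal K$, and Theorem 4 applies with*
$$\beta=\frac{\eta\big(\operatorname{tr}w+\langle x^0,s^0\rangle\big)}{\lambda}.$$

*Proof.* Inequality (5.3) gives this bound for every solution. For existence, move $(w,x^0,s^0)$ linearly to $(e,e,e)$, keeping $q=Ax^0+Bs^0$. By (5.3), the zeros of the map $h\mapsto(A,B)\gamma(h)-q$ remain uniformly bounded.

At the endpoint, a zero corresponds to a pair $(x,x^{-1})$. In every factor, $\langle x_j-e_j,x_j^{-1}-e_j\rangle\le0$, with equality only if $x_j=e_j$. So (2.2) forces $x=e$, that is, $h=0$. The derivative there is $(A-B)/2$, which is invertible by (2.2). The degree is thus $\pm1$ throughout the homotopy, and a solution exists. □

## 6. Concluding remarks

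A weight in a symmetric cone can be replaced exactly by logarithmically many ordinary semidefinite complementarity conditions for each simple factor. The replacement does not depend on the other constraints and preserves inner products of differences. Theorem 1 therefore applies equally when $\mathcal M$ is a nonlinear manifold.

Theorem 3 is an equivalence with exact semidefinite feasibility, and it does not place that problem in P. We also do not claim that the size of the lifting, or the bound in Theorem 4, is optimal. In particular, we do not know whether the lifted rank $O(n\log 2r)$ can be reduced to nearly $r$ for all weights.
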